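\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On limits of one-parameter models attaining\\ the Wasserstein--Cramer--Rao lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishimori and Matsuda showed that the Wasserstein--Cramer--Rao lower bound is attained in a regular one-parameter model exactly when the model is an e-geodesic of the Otto metric, a counterpart of an exponential family.
We ask how much of this restriction survives a small error in the model, for models on $\R^d$ indexed by a compact interval.
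For $d\ge2$, we prove that a continuous identifiable model is a uniform limit of e-geodesics in total variation if and only if, after reparametrization, it is a translation invariant experiment in the sense of Le Cam.
In the Wasserstein distance, every continuous model is a uniform limit of e-geodesics when $d\ge2$, and for regular models the Wasserstein information can be approximated simultaneously when $d\ge3$.
None of these bounds on $d$ can be lowered.
In contrast, a regular model that can be approximated in total variation and in Wasserstein information simultaneously is itself an e-geodesic.
\end{abstract}

\section{Introduction}
Under regularity conditions, equality in the Cramer--Rao inequality at every value of a scalar parameter forces the model to be an exponential family \cite{Joshi,Wijsman}.
This restriction is stable.
It says that the log-likelihood ratios span one dimension modulo constants, and this property passes to any limit in total variation that has positive densities.
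Hence such a limit of one-parameter exponential families is again an exponential family.

The Wasserstein--Cramer--Rao inequality of Li and Zhao \cite{LZ} bounds from below the expected squared gradient of an estimator, which measures its response to additive noise \cite{AM}.
Nishimori and Matsuda \cite{NM} proved that a regular one-parameter model attains this bound precisely when it is, up to reparametrization, an e-geodesic in the sense of Ay \cite{Ay}.
This means that the model is carried by the gradient flow of one fixed function.
Garc\'ia Trillos, Jaffe and Sen \cite{GJS} obtained a characterization for vector parameters, under the name of transport families.
Asymptotic attainment and the trade-off with the usual variance are treated in \cite{GJS,JYGS}.
On the side of transport, Datar and Ay \cite{DA} studied e-geodesics between Gaussian distributions.
De Nitti and Fern\'andez-Real \cite{DF} joined two given distributions by a time-independent vector field, which need not be a gradient.
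Abdelgalil and Georgiou \cite{AG} approximated diffeomorphisms by compositions of several gradient flows.
To our knowledge, it has not been determined which models can be followed approximately, over a whole parameter interval, by a single gradient flow.

Here we answer this question, and thereby find how far the theorem of \cite{NM} can be strengthened to a stability theorem.
Section~\ref{sec:review} fixes the setting.
In Section~\ref{sec:tv}, we show for $d\ge2$ that the continuous identifiable limits of e-geodesics in total variation are exactly the reparametrized translation invariant experiments.
This class does not involve the Euclidean geometry of the sample space at all.
We also show that stability holds for regular models if the Wasserstein information converges too.
In Section~\ref{sec:w2}, we turn to the Wasserstein distance, in which e-geodesics are dense among continuous models if and only if $d\ge2$.
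For $d\ge3$, every regular model is arbitrarily close to one that has almost the same Wasserstein information and an unbiased estimator attaining the bound exactly.
A lower bound shows that this fails for $d=2$.

\section{Wasserstein--Cramer--Rao inequality and e-geodesics}\label{sec:review}
This section collects the definitions and known facts that we use.
A \emph{model} is a family $p=(p_\theta)_{\theta\in[0,1]}$ of probability densities $p_\theta(x)=p(x;\theta)$ on $\R^d$.
It is \emph{identifiable} if distinct parameters give distinct distributions.
We write $|\cdot|$ for the Euclidean norm, $W_2$ for the $L^2$-Wasserstein distance and $\|\cdot\|_1$ for the $L^1$ norm, which gives twice the total variation distance.
The operator $\nabla$ acts on the sample variable, and smooth means $C^\infty$.
The push-forward by a map $\Psi$ is denoted by $\Psi_\#$.
If $\Psi$ is a diffeomorphism, then $\Psi_\#$ is a linear isometry of $L^1$.
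The flow of $\dot x=\nabla T(x)$ is denoted by $\varphi^T_t$.

We call $p$ \emph{regular} if $p(x;\theta)$ is positive and smooth on $\R^d\times[0,1]$, each $p_\theta$ has finite second moments, and the equation
\begin{align}\label{eq:cont}
\partial_\theta p+\nabla\cdot(p\nabla\Phi)=0
\end{align}
has a smooth solution $\Phi(x;\theta)$ for which
\begin{align*}
G_p(\theta)=\E_\theta\bigl[|\nabla\Phi(x;\theta)|^2\bigr]
\end{align*}
is finite, positive and continuous.
The functions $\Phi$ and $G_p$ are the Wasserstein score and the Wasserstein information.
The usual centering of $\Phi$ plays no role here.

Let $a$ be a smooth scalar statistic whose Wasserstein variance $\mathrm{Var}^{\mathrm W}_\theta(a)=\E_\theta[|\nabla a|^2]$ is finite.
Assume that the integration by parts $\partial_\theta\E_\theta[a]=\E_\theta[\nabla a^\top\nabla\Phi]$ is valid, as it is when $a$ is constant outside a compact set.

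\begin{lemma}[\cite{LZ}; {\cite[Theorem 1 and Corollary 1]{NM}}]\label{lem:NM}
In a regular model, such a statistic satisfies
\begin{align}\label{eq:WCR}
\mathrm{Var}^{\mathrm W}_\theta(a)\ge\frac{(\partial_\theta\E_\theta[a])^2}{G_p(\theta)}.
\end{align}
If $a$ is not constant, then equality holds for all $\theta$ if and only if
\begin{align}\label{eq:egeo}
\nabla\Phi(x;\theta)=h'(\theta)\nabla T(x)
\end{align}
for a non-zero multiple $T$ of $a$ and a smooth function $h$ with $h'>0$.
\end{lemma}

Accordingly, we call a regular model \emph{Wasserstein efficient}, or an e-geodesic, if \eqref{eq:egeo} holds for some smooth $T$ and $h$ with $h'>0$.
All the efficient models that we construct have the form
\begin{align}\label{eq:flow}
p_\theta=(\varphi^T_{h(\theta)})_\#f,\qquad 0\ne T\in C_c^\infty(\R^d),
\end{align}
where $h$ is as above and $f$ is a smooth positive density with finite second moments.
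Such a model is regular, with $\Phi=h'T$ and $G_p=(h')^2\,\E_\theta[|\nabla T|^2]$, and the statistic $T$ attains \eqref{eq:WCR} at every $\theta$.

We also need two standard properties of \eqref{eq:cont}.

\begin{lemma}\label{lem:basic}
Let $p$ be a regular model.
\begin{enumerate}
\item For $x$ in an open set $U$ of full measure, the equation $\dot X=\nabla\Phi(X;\theta)$ with $X(0)=x$ has a solution $X(\theta;x)$ on $[0,1]$, and $p_\theta=X(\theta;\cdot)_\#p_0$.
\item If a vector field $w(x;\theta)$ satisfies $\iint|w|^2p\dd x\dd\theta<\infty$ and $\nabla\cdot(pw)=0$ in the sense of distributions on $\R^d\times(0,1)$, then $\iint w^\top\nabla\Phi\,p\dd x\dd\theta=0$.
In particular, $\nabla\Phi$ is determined by $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite[Proposition 8.1.8]{AGS}, a weakly continuous curve of probability measures solving a continuity equation is carried by the characteristics, almost all of which exist for the whole time, provided that the velocity is locally Lipschitz and integrable with respect to the curve.
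This gives the first part.

For the second part, use the test function $\zeta(\theta)\chi(x/R)M\arctan(\Phi/M)$, where $\zeta\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(\R^d)$ equals one near the origin.
The term containing $\nabla\chi$ is $O(M/R)$.
Let $R\to\infty$, then $M\to\infty$, and then $\zeta\uparrow1$.
Uniqueness follows by taking for $w$ the difference of the gradients of two scores.
\end{proof}

We refer to the curves $X(\cdot\,;x)$ as the \emph{paths} of the model.

\section{Wasserstein efficiency up to total variation distance}\label{sec:tv}
In this section, we determine the limits of Wasserstein efficient models in total variation.

A function $\psi$ on $[0,\infty)^k$ is \emph{homogeneous} if $\psi(cy)=c\psi(y)$ for $c\ge0$.
The \emph{standard measure} of densities $f_1,\dots,f_k$ is the finite measure $\nu$ on the unit simplex such that
\begin{align}\label{eq:standard}
\int\psi\dd\nu=\int\psi(f_1(x),\dots,f_k(x))\dd x
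\end{align}
for all homogeneous Borel functions $\psi$ that are bounded on the simplex.
Two experiments with $k$ parameter values are equivalent in the sense of Blackwell and Le Cam exactly when their standard measures agree \cite{LeCam,Torgersen}.
For continuous $\psi$, the right-hand side of \eqref{eq:standard} is continuous on $(L^1)^k$, by the bound $|\psi(y)|\le C\sum_iy_i$ and the generalized dominated convergence theorem.
Thus, $L^1$ convergence of densities implies weak convergence of standard measures.

A model $(r_t)_{t\in[0,1]}$ is \emph{translation invariant} if $(r_{t_1},\dots,r_{t_k})$ and $(r_{t_1+s},\dots,r_{t_k+s})$ have the same standard measure whenever all the indices lie in $[0,1]$.
For a function $F$ on $\R^d$, put $F_t(x)=F(x-te_1)$, where $e_1$ is the first coordinate vector.
If $F$ is a density and $\Psi$ is a diffeomorphism, then $(\Psi_\#F_t)$ is translation invariant, by a change of variables.

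The vector field that carries $(\Psi_\#F_t)$ is in general not a gradient.
Our first step is to replace it by one.
We divide the mass among thin tubes around its trajectories and use a different potential in each tube.
The resulting flow differs from the given one mainly by a rotation inside each tube, which does not affect the density.

\begin{lemma}\label{lem:tubes}
Let $d\ge2$, let $\Psi$ be a diffeomorphism of $\R^d$ and let $F$ be a probability density.
For every $\eps>0$, there is $0\ne T\in C_c^\infty(\R^d)$ such that
\begin{align*}
\|(\varphi^T_t)_\#\Psi_\#F-\Psi_\#F_t\|_1<\eps,\qquad 0\le t\le1.
\end{align*}
\end{lemma}
\begin{proof}
We use the coordinates $(s,y)=\Psi^{-1}(x)\in\R\times\R^{d-1}$ and put $\Gamma=(D\Psi)^\top D\Psi$.
In these coordinates, the gradient flow of $T=S\circ\Psi^{-1}$ is the flow $\phi_t$ of $V=\Gamma^{-1}\nabla S$.
We need $S\in C_c^\infty$ with $\|(\phi_t)_\#F-F_t\|_1<\eps$.
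Write $V=(V^s,V^y)$.

First, we construct a potential near each line $y=z$.
With $\eta=(\eta_2,\dots,\eta_d)=y-z$, let
\begin{align*}
S_z(s,y)=\int_0^s\Gamma_{11}(\tau,z)\dd\tau+\sum_{i=2}^d\Gamma_{1i}(s,z)\eta_i+\frac12\eta^\top H(s,z)\eta,
\end{align*}
where $H$ is a symmetric matrix, and let $V_z=\Gamma^{-1}\nabla S_z$.
On the line we have $\nabla S_z=\Gamma e_1$, and hence $V_z=e_1$.
The derivative of $V_z^y$ with respect to $y$ on the line is
\begin{align*}
\Omega=A+MH,
\end{align*}
where $A(s,z)$ is its value for $H=0$ and $M(s,z)$ is the lower right $(d-1)\times(d-1)$ block of $\Gamma(s,z)^{-1}$.
Since $M$ is positive definite, the Lyapunov equation
\begin{align*}
MH+HM=-(A+A^\top)
\end{align*}
has a unique symmetric solution, which is smooth in $(s,z)$.
(An equation of this type also determines the Wasserstein score of elliptical families \cite{AM}.)
With this choice of $H$, the matrix $\Omega$ is antisymmetric.
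In particular, $\nabla\cdot V_z=\operatorname{tr}\Omega=0$ on the line.
By Taylor's theorem,
\begin{align}\label{eq:taylor}
V_z-e_1=O(|\eta|),\qquad V_z^y-\Omega\eta=O(|\eta|^2),\qquad\nabla\cdot V_z=O(|\eta|),
\end{align}
uniformly for $(s,y,z)$ in a compact set.

Next, we choose the tubes.
Take a density $F^\circ\in C_c^\infty$ with $\|F-F^\circ\|_1<\eps/8$, and $R$ such that $F_t^\circ$ is supported in $[-R,R]^d$ for $0\le t\le1$.
By Vitali's covering theorem, finitely many disjoint closed balls in $(0,1)^{d-1}$ fill this cube up to an arbitrarily small volume.
On each ball, take a smooth function with values in $[0,1]$ that is radial about the center, is compactly supported in the interior, and equals one on most of the ball.
Let $\beta$ be the periodic extension of their sum, and put
\begin{align*}
\widetilde F(s,y)=F^\circ(s,y)\beta_\delta(y),\qquad\beta_\delta(y)=\beta(y/\delta),\qquad0<\delta\le1.
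\end{align*}
We have $\|F^\circ-\widetilde F\|_1\le(2R+2)^d(\sup F^\circ)\int_{[0,1]^{d-1}}(1-\beta)$.
Fix $\beta$ so that this bound is less than $\eps/8$.

The function $\beta_\delta$ is supported in disjoint balls $B$ of radius less than $\delta$.
For each of those meeting $[-R,R]^{d-1}$, let $z_B$ be its center, and let $\chi_B(y)$ be a smooth function supported in $B$ that equals one near $B\cap\operatorname{supp}\beta_\delta$.
Let $\chi\in C_c^\infty(\R)$ equal one near $[-R,R]$, and define
\begin{align*}
S(s,y)=\chi(s)\sum_B\chi_B(y)S_{z_B}(s,y).
\end{align*}
Then $V=V_{z_B}$ near every point of $\operatorname{supp}\widetilde F_t$ with $y\in B$.
In particular, $S\ne0$.

Finally, we estimate the error with which $\widetilde F_t=F^\circ_t\beta_\delta$ solves the continuity equation for $V$.
It is
\begin{align*}
D_t:=\partial_t\widetilde F_t+\nabla\cdot(\widetilde F_tV)
=\beta_\delta\,(V-e_1)^\top\nabla F_t^\circ+F_t^\circ\,(V^y)^\top\nabla_y\beta_\delta+F_t^\circ\beta_\delta\,\nabla\cdot V.
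\end{align*}
The first and third terms are $O(\delta)$ by \eqref{eq:taylor}.
In each ball, $\nabla_y\beta_\delta$ is $O(1/\delta)$ and parallel to $\eta$, so it is orthogonal to $\Omega\eta$.
Hence the second term is $O(\delta)$ as well.
The constants do not depend on $\delta$, $B$ or $t\in[0,1]$, and $D_t$ is supported in $[-R,R]^d$.
Integrating $\partial_\tau[(\phi_{t-\tau})_\#\widetilde F_\tau]=(\phi_{t-\tau})_\#D_\tau$ over $[0,t]$ gives $\|\widetilde F_t-(\phi_t)_\#\widetilde F\|_1=O(\delta)$.
Therefore,
\begin{align*}
\|(\phi_t)_\#F-F_t\|_1\le2\|F-\widetilde F\|_1+O(\delta)\le\frac\eps2+O(\delta),
\end{align*}
and a small $\delta$ completes the proof.
\end{proof}

The second step passes from translation invariance to models of the form $(\Psi_\#F_t)$.
It is proved in the Appendix.

\begin{lemma}\label{lem:boxes}
Let $d\ge2$ and $N\ge1$, and let $f_0,\dots,f_N$ be probability densities such that $(f_0,\dots,f_{N-1})$ and $(f_1,\dots,f_N)$ have the same standard measure.
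For every $\eps>0$, there are a probability density $F$ and a diffeomorphism $\Psi$ of $\R^d$ such that
\begin{align}
\|\Psi_\#F_{j/N}-f_j\|_1&<\eps,&& j=0,\dots,N,\label{eq:grid}\\
\|F_\tau-F\|_1&\le\|F_{1/N}-F\|_1,&&0\le\tau\le1/N.\label{eq:between}
\end{align}
\end{lemma}

\begin{theorem}\label{th:tv}
Let $d\ge2$, and let $q$ be an identifiable model such that $\theta\mapsto q_\theta$ is continuous in $L^1$.
Then, the following are equivalent.
\begin{enumerate}
\item There are Wasserstein efficient models $p^n$ with $\sup_\theta\|p^n_\theta-q_\theta\|_1\to0$.
\item The model $(q_{g(t)})_{t\in[0,1]}$ is translation invariant for some increasing homeomorphism $g$ of $[0,1]$.
\end{enumerate}
In this case, the models $p^n$ can be taken of the form \eqref{eq:flow}.
\end{theorem}
\begin{proof}
Assume the second condition, and put $r_t=q_{g(t)}$.
Given $\eps>0$, choose $N$ so that $\|r_t-r_{t'}\|_1<\eps$ for $|t-t'|\le1/N$, and apply Lemma~\ref{lem:boxes} to $f_j=r_{j/N}$.
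By \eqref{eq:grid}, $\|F_{1/N}-F\|_1<3\eps$.
Thus, for $j/N\le t\le(j+1)/N$, \eqref{eq:between} gives
\begin{align*}
\|\Psi_\#F_t-r_t\|_1\le\|F_t-F_{j/N}\|_1+\|\Psi_\#F_{j/N}-r_{j/N}\|_1+\|r_{j/N}-r_t\|_1<5\eps.
\end{align*}
Take $T$ from Lemma~\ref{lem:tubes}, and a smooth positive density $f$ with finite second moments and $\|f-\Psi_\#F\|_1<\eps$.
Take also an increasing diffeomorphism $h$ of $[0,1]$ so close to $g^{-1}$ that $\|r_{h(\theta)}-q_\theta\|_1<\eps$ for all $\theta$.
The model \eqref{eq:flow} then satisfies $\|p_\theta-q_\theta\|_1<8\eps$ for all $\theta$.

For the converse, consider first one efficient model $p$.
By rescaling $T$, we may assume $h(0)=0$ and $h(1)=1$ in \eqref{eq:egeo}.
Put $r_t=p_{h^{-1}(t)}$.
In the time $t$, the paths of $p$ are trajectories of $\nabla T$.
For $s\ge0$, the map $\varphi^T_s$ is a diffeomorphism from an open set onto its image.
By Lemma~\ref{lem:basic}, $r_t$ is concentrated on this open set and $(\varphi^T_s)_\#r_t=r_{t+s}$ whenever $0\le t\le1-s$.
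A change of variables in \eqref{eq:standard} shows that $(r_t)$ is translation invariant.

Now, assume the first condition.
By the previous paragraph, $r^n_t=p^n_{g_n(t)}$ is translation invariant for an increasing homeomorphism $g_n$ of $[0,1]$.
We claim that $(g_n)$ is equicontinuous.
Let $s_n>0$ tend to zero.
Since $[0,1]$ contains $\lfloor1/s_n\rfloor$ non-overlapping intervals of length $s_n$, there is $t_n$ with
\begin{align*}
g_n(t_n+s_n)-g_n(t_n)\le\lfloor1/s_n\rfloor^{-1}.
\end{align*}
The uniform continuity of $q$ gives $\|r^n_{t_n+s_n}-r^n_{t_n}\|_1\to0$.
By \eqref{eq:standard} with $\psi(y)=|y_1-y_2|$, the norm $\|r^n_{t+s_n}-r^n_t\|_1$ does not depend on $t$.
Hence $\sup_t\|q_{g_n(t+s_n)}-q_{g_n(t)}\|_1\to0$.
The map $\theta\mapsto q_\theta$ is a continuous injection on a compact set, so its inverse is uniformly continuous.
Thus, $\sup_t|g_n(t+s_n)-g_n(t)|\to0$.
The same argument applies along every subsequence, which proves the claim.

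By the Arzel\`a--Ascoli theorem, a subsequence of $g_n$ converges uniformly to a continuous non-decreasing surjection $g$ of $[0,1]$.
Along it, $r^n_t\to q_{g(t)}$ in $L^1$, so $(q_{g(t)})$ is translation invariant.
If $g$ were constant on an interval of length $1/k$ for an integer $k$, then translation invariance would give $q_{g(t+1/k)}=q_{g(t)}$ for all $t$, and hence $q_0=q_1$.
Therefore, $g$ is a homeomorphism.
\end{proof}

The second condition in Theorem~\ref{th:tv} depends only on the distributions of likelihood ratios.
It is preserved by every diffeomorphism of the sample space, whereas Wasserstein efficiency is defined through the Euclidean gradient.
For just two distributions, no condition remains.

\begin{corollary}\label{cor:two}
Let $d\ge2$.
For any probability densities $f_0,f_1$ and any $\eps>0$, there is $T\in C_c^\infty(\R^d)$ with $\|(\varphi^T_1)_\#f_0-f_1\|_1<\eps$.
\end{corollary}
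\begin{proof}
The assumption of Lemma~\ref{lem:boxes} always holds for $N=1$.
Apply Lemmas~\ref{lem:boxes} and \ref{lem:tubes} with $\eps/3$.
\end{proof}

The next examples compare exact and approximate attainment, and show that Theorem~\ref{th:tv} fails for $d=1$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item Let $d\ge2$ and $q_\theta=\mathrm N(\gamma(\theta),I_d)$, where $\gamma:[0,1]\to\R^d$ is a smooth embedding.
Then, $q$ is Wasserstein efficient if and only if $\gamma$ traces a line segment.
It is a uniform $L^1$ limit of Wasserstein efficient models if and only if $|\gamma(g(t))-\gamma(g(t'))|$ depends only on $|t-t'|$ for some increasing homeomorphism $g$ of $[0,1]$.
\item For $d=1$, the model $q(x;\theta)=(1+\cos(2\pi x-\pi\theta))1_{[0,1]}(x)$ is $L^1$-continuous, identifiable and translation invariant, but it is not an $L^1$ limit of Wasserstein efficient models.
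\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item Here $\nabla\Phi=\gamma'(\theta)$, so \eqref{eq:egeo} says that $\gamma'$ has a constant direction.
Since
\begin{align*}
\int\sqrt{q_\theta q_{\theta'}}\dd x=\exp\bigl(-|\gamma(\theta)-\gamma(\theta')|^2/8\bigr),
\end{align*}
translation invariance implies the condition on distances.
Conversely, two finite configurations of means with the same pairwise distances are related by an isometry of $\R^d$, so they give the same standard measure.
Now apply Theorem~\ref{th:tv}.
\item Increasing $\theta$ by $s$ shifts $x$ by $s/2$ modulo one, which gives translation invariance.
Continuity and identifiability are clear.
The paths of an efficient model on $\R$ can cross the point $1/2$ only in the direction of $T'(1/2)$.
Hence the probability of $\{x\le1/2\}$ is monotone in $\theta$, in the model and in any $L^1$ limit of such models.
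Under $q$, it equals $1/2+\sin(\pi\theta)/\pi$.\qedhere
\end{enumerate}
\end{proof}

For example, a Gaussian mean moving along an arc of a circle gives a limit of efficient models that is not efficient.
The next theorem shows that such an approximation always has a cost in Wasserstein information.
It is a stable form of the theorem of \cite{NM}.

\begin{theorem}\label{th:stable}
Let $d\ge1$ and let $q$ be a regular model.
Suppose that Wasserstein efficient models $p^n$ satisfy $\|p^n_\theta-q_\theta\|_1\to0$ for every $\theta$ and
\begin{align}\label{eq:action}
\limsup_{n\to\infty}\int_0^1G_{p^n}(\theta)\dd\theta\le\int_0^1G_q(\theta)\dd\theta.
\end{align}
Then, $q$ is Wasserstein efficient.
\end{theorem}
\begin{proof}
Let $v_n$ and $v$ be the gradients of the Wasserstein scores of $p^n$ and $q$.
In $L^2(\R^d\times[0,1])$, the sequence $\sqrt{p^n}$ converges to $\sqrt q$, and $\sqrt{p^n}\,v_n$ is bounded.
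Along a subsequence, $\sqrt{p^n}\,v_n$ converges weakly to a limit, which we write as $\sqrt q\,w$.
Then $p^nv_n\to qw$ in the sense of distributions, and \eqref{eq:cont} gives $\nabla\cdot(q(w-v))=0$.
By Lemma~\ref{lem:basic} and the weak lower semicontinuity of the norm,
\begin{align*}
\int_0^1G_q\dd\theta+\iint|w-v|^2q\dd x\dd\theta=\iint|w|^2q\dd x\dd\theta\le\liminf_{n\to\infty}\int_0^1G_{p^n}\dd\theta.
\end{align*}
Together with \eqref{eq:action}, this shows that $w=v$ and that the norms converge.
Hence $\sqrt{p^n}\,v_n\to\sqrt q\,v$ strongly.
Since $q>0$, a further subsequence satisfies $v_n\to v$ almost everywhere.

By \eqref{eq:egeo},
\begin{align*}
v_n(x;\theta)v_n(x';\theta')^\top=v_n(x;\theta')v_n(x';\theta)^\top.
\end{align*}
Thus, $v$ satisfies the same identity almost everywhere, and then everywhere by continuity.
Take $\theta'=0$ and $x'$ with $v(x';0)\ne0$.
We obtain
\begin{align*}
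v(x;\theta)=c(\theta)v(x;0),\qquad c(\theta)=\frac{v(x';\theta)^\top v(x';0)}{|v(x';0)|^2}.
\end{align*}
The smooth function $c$ does not vanish because $G_q>0$, and $c(0)=1$.
Therefore, \eqref{eq:egeo} holds with $h'=c$ and $T=\Phi(\cdot\,;0)$.
\end{proof}

\section{Wasserstein efficiency up to Wasserstein distance}\label{sec:w2}
In this section, we measure the error in the model by $W_2$.
We start from finitely many particles moving along disjoint arcs.

\begin{lemma}\label{lem:particles}
Let $\gamma_1,\dots,\gamma_K:[0,1]\to\R^d$ be smooth embeddings with disjoint images, and let $w_1,\dots,w_K$ be positive weights with sum one.
Put $\mu_\theta=\sum_kw_k\delta_{\gamma_k(\theta)}$ and $G(\theta)=\sum_kw_k|\gamma_k'(\theta)|^2$.
For every $\eps>0$, there are a model $p$ of the form \eqref{eq:flow} and a smooth statistic $a$ such that, for all $\theta$, we have $W_2(p_\theta,\mu_\theta)<\eps$, $|G_p(\theta)-G(\theta)|<\eps$ and
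\begin{align}\label{eq:unbiased}
\E_{p_\theta}[a]=\theta,\qquad\mathrm{Var}^{\mathrm W}_{p_\theta}(a)=\frac1{G_p(\theta)}.
\end{align}
\end{lemma}
\begin{proof}
Extend the curves to disjoint embeddings of a slightly larger interval.
For $x$ near $\gamma_k([0,1])$, let $\gamma_k(\vartheta(x))$ be the nearest point of the extended curve, and set
\begin{align*}
T(x)=\int_0^{\vartheta(x)}\frac{|\gamma_k'(\theta)|^2}{G(\theta)}\dd\theta.
\end{align*}
On the curve, $\nabla\vartheta=\gamma_k'/|\gamma_k'|^2$.
After multiplication by cutoff functions, we obtain $T\in C_c^\infty(\R^d)$ with $\nabla T(\gamma_k(\theta))=\gamma_k'(\theta)/G(\theta)$ for all $k$ and all $\theta$ in a neighborhood of $[0,1]$.
With $h_0(\theta)=\int_0^\theta G$, it follows that $\varphi^T_{h_0(\theta)}(\gamma_k(0))=\gamma_k(\theta)$.

For $\sigma\ge0$, let $P_\sigma=\sum_kw_k\mathrm N(\gamma_k(0),\sigma^2I_d)$ and
\begin{align*}
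\kappa_\sigma(t)=\int(T\circ\varphi^T_t-T)\dd P_\sigma,\qquad\text{so that}\qquad\kappa_\sigma'(t)=\int|\nabla T|^2\circ\varphi^T_t\dd P_\sigma>0.
\end{align*}
Since $\kappa_0'(h_0(\theta))=1/G(\theta)$, we have $\kappa_0(h_0(\theta))=\theta$ near $[0,1]$.
As $\sigma\to0$, the smooth functions $\kappa_\sigma$ converge to $\kappa_0$ in $C^1$ on compact sets.
Thus, for small $\sigma$, the inverse $h_\sigma=\kappa_\sigma^{-1}$ is defined on $[0,1]$, and $h_\sigma\to h_0$ in $C^1[0,1]$.

For small $\sigma>0$, let $p_\theta$ be the density of $(\varphi^T_{h_\sigma(\theta)})_\#P_\sigma$, and let $a=T-\int T\dd P_\sigma$.
Then,
\begin{align*}
\E_{p_\theta}[a]=\kappa_\sigma(h_\sigma(\theta))=\theta,\qquad
\mathrm{Var}^{\mathrm W}_{p_\theta}(a)=\kappa_\sigma'(h_\sigma(\theta))=\frac1{h_\sigma'(\theta)},\qquad
G_p(\theta)=h_\sigma'(\theta).
\end{align*}
This proves \eqref{eq:unbiased}, and $G_p\to G$ uniformly as $\sigma\to0$.
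Also, $W_2(p_\theta,\mu_\theta)\to0$ uniformly, because $\varphi^T_t(x)$ is Lipschitz in $(t,x)$ for bounded $t$.
\end{proof}

\begin{theorem}\label{th:w2}
Let $q$ be a model with finite second moments, and let $\eps>0$.
\begin{enumerate}
\item If $d\ge2$ and $\theta\mapsto q_\theta$ is continuous in $W_2$, then there is a Wasserstein efficient model $p$ with $\sup_\theta W_2(p_\theta,q_\theta)<\eps$.
\item If $d\ge3$ and $q$ is regular, then there is a Wasserstein efficient model $p$ with
\begin{align*}
\sup_\theta W_2(p_\theta,q_\theta)<\eps,\qquad\sup_\theta|G_p(\theta)-G_q(\theta)|<\eps.
\end{align*}
\end{enumerate}
In both cases, $p$ can be taken of the form \eqref{eq:flow} with a statistic satisfying \eqref{eq:unbiased}.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item It suffices to obtain the bound $8\eps$.
Choose $N$ so that $W_2(q_\theta,q_{\theta'})<\eps$ for $|\theta-\theta'|\le1/N$.
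Approximate each $q_{j/N}$, with error less than $\eps$, by a finitely supported distribution with rational weights.
All their atoms lie in an open ball of some radius $R$.
Write them as $\mu^j=K^{-1}\sum_{k=1}^K\delta_{x_{k,j}}$, with a common denominator $K$ so large that $4R^2/K\le7\eps^2$.
After a small perturbation, all the points $x_{k,j}$ are distinct.
An optimal coupling of two such distributions is given by a permutation, so we can label the points to satisfy
\begin{align*}
\frac1K\sum_{k=1}^K|x_{k,j+1}-x_{k,j}|^2=W_2(\mu^j,\mu^{j+1})^2<9\eps^2.
\end{align*}

Take $K$ disjoint line segments in the ball and mark $N+1$ points on each.
Since $d\ge2$, the diffeomorphisms of the ball act transitively on ordered tuples of distinct points.
Hence there are disjoint smooth embedded arcs in the ball, the $k$th of which passes through $x_{k,0},\dots,x_{k,N}$ in this order.
Divide each interval $[j/N,(j+1)/N]$ into $K$ parts.
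Let the $k$th particle move along its arc from $x_{k,j}$ to $x_{k,j+1}$ during the $k$th part, and rest otherwise.
At each $\theta$ in this interval, all particles but at most one are at $x_{k,j}$ or $x_{k,j+1}$.
Their empirical distribution is therefore within $(9\eps^2+4R^2/K)^{1/2}\le4\eps$ of $\mu^j$, and within $6\eps$ of $q_\theta$.
Replace each motion by a smooth one along the same arc with non-vanishing speed, at uniform distance less than $\eps$.
Lemma~\ref{lem:particles} then applies.

\item Let $X(\theta;x)$, $x\in U$, be the paths of $q$, and let $U_n$ be compact sets increasing to $U$.
The continuous functions $\theta\mapsto\int_{U_n}|\dot X(\theta;x)|^2q_0(x)\dd x$ increase to $G_q$, and the convergence is uniform by Dini's theorem.
Also, $\sup_\theta|X(\theta;x)|\le|x|+\int_0^1|\dot X|\dd\theta$ is square integrable with respect to $q_0$.

Fix a large $n$.
Partition $U_n$ into finitely many Borel sets of small diameter, and replace all the paths starting in each set by one of them.
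Replace the paths starting outside $U_n$ by the constant path at the origin.
Since $X$ and $\dot X$ are uniformly continuous on $[0,1]\times U_n$, we obtain finitely many smooth curves $\gamma_k$ and positive weights $w_k$ with sum one such that
\begin{align*}
\sup_\theta W_2\Bigl(\sum_kw_k\delta_{\gamma_k(\theta)},q_\theta\Bigr)<\frac\eps2,\qquad
\sup_\theta\Bigl|\sum_kw_k|\gamma_k'(\theta)|^2-G_q(\theta)\Bigr|<\frac\eps2.
\end{align*}
By Whitney's theorem \cite[Chapter 2]{Hirsch}, a smooth map from a finite disjoint union of compact intervals to $\R^d$ with $d\ge3$ is a $C^1$ limit of smooth embeddings.
Thus, we may assume that the $\gamma_k$ are embeddings with disjoint images, and apply Lemma~\ref{lem:particles} with $\eps/2$.\qedhere
\end{enumerate}
\end{proof}

Neither bound on the dimension can be lowered.
The obstruction in the plane is that paths cannot avoid a crossing without a detour.
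A similar difference between two and three dimensions is known for incompressible flows \cite{Shnirelman}.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item For $d=1$, the Wasserstein efficient models are nowhere dense among $W_2$-continuous models with respect to the distance $\sup_\theta W_2$.
\item Let $d=2$ and $q_\theta=\mathrm N(\gamma(\theta),I_2)$, where $\gamma$ is a smooth curve with non-vanishing speed that crosses itself transversally at parameters $0<\theta_1<\theta_2<1$.
There are $c,C>0$ such that every Wasserstein efficient model $p$ satisfies
\begin{align}\label{eq:gap}
\int_0^1(G_p(\theta)-G_q(\theta))\dd\theta\ge c^2-C\sup_\theta W_2(p_\theta,q_\theta).
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item In an efficient model on $\R$, the path $X(\theta;x)$ is increasing in $x$.
It is also monotone in $\theta$, since it is a time-changed solution of a scalar autonomous equation.
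Hence the quantile functions $Q_\theta=X(\theta;Q_0)$ satisfy
\begin{align}\label{eq:quantile}
Q_{\theta'}\le\max(Q_\theta,Q_{\theta''})\quad\text{almost everywhere},\qquad\theta<\theta'<\theta''.
\end{align}
Since $W_2$ is the $L^2$ distance between quantile functions, \eqref{eq:quantile} passes to limits.
Now, take any $W_2$-continuous model, with quantile functions $Q_\theta$, and shift it by $\delta\sin(n\pi\theta)$, where $\delta>0$ is arbitrary.
For the shifted model, \eqref{eq:quantile} would give $Q_{1/(2n)}+\delta\le\max(Q_0,Q_{1/n})$ almost everywhere.
By continuity, this is false for large $n$.

\item The map $(\theta,\theta')\mapsto\gamma(\theta)-\gamma(\theta')$ has a non-degenerate zero at $(\theta_1,\theta_2)$.
By the stability of the Brouwer degree, there is $c>0$ such that every continuous curve at uniform distance less than $c$ from $\gamma$ is neither injective nor constant.
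A path $X$ of $p$ is injective or constant, because $T$ increases strictly along a non-constant path.
Thus, $X-X(0)+\gamma(0)$ is at uniform distance at least $c$ from $\gamma$, and so $\int_0^1|\dot X-\gamma'|^2\dd\theta\ge c^2$.
Let $m(\theta)$ be the mean of $p_\theta$.
Taking expectations and using $G_q=|\gamma'|^2$, we obtain
\begin{align*}
c^2\le\int_0^1(G_p-G_q)\dd\theta-2\int_0^1(\gamma')^\top(m'-\gamma')\dd\theta.
\end{align*}
Since $|m(\theta)-\gamma(\theta)|\le W_2(p_\theta,q_\theta)$, integration by parts gives \eqref{eq:gap} with $C=2(|\gamma'(0)|+|\gamma'(1)|+\int_0^1|\gamma''|\dd\theta)$.\qedhere
\end{enumerate}
\end{proof}

The planar obstruction is not caused by non-identifiability at the crossing.
The identifiable model $\mathrm N(\gamma(\theta),(1+\delta\theta)^2I_2)$ is within $\sqrt2\,\delta$ of $q$ in $W_2$ and has Wasserstein information $G_q+2\delta^2$.
By \eqref{eq:gap}, the conclusion of the second part of Theorem~\ref{th:w2} also fails for it when $\delta>0$ is small.

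Theorems~\ref{th:tv} and \ref{th:w2} show that both assumptions of Theorem~\ref{th:stable} are needed.
Condition \eqref{eq:action} cannot be removed when $d\ge2$, and total variation cannot be replaced by $W_2$ when $d\ge3$.
Our statistics are efficient under the approximating model $p$.
Their gradients may be very large where $p$ has little mass, so we make no claim about their Wasserstein variance under $q$.
We leave open the corresponding questions for several parameters, where the torsion of the e-connection \cite{AS} is likely to matter.

\appendix
\section{Proof of Lemma~\ref{lem:boxes}}
We approximate the experiment by a location family on the integers, represent the integers by boxes in $\R^d$, and place these boxes in a row by a diffeomorphism.
The first step is in the spirit of Rokhlin's lemma and of the approximation of stationary extreme value sequences by moving maxima \cite{Deheuvels}.
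The function $\Lambda$ below is a sub-action, a device from ergodic optimization \cite{Jenkinson}.
The rearrangement of boxes by a diffeomorphism is classical; see \cite{BG} for a related use.

\paragraph{A location family on the integers.}
Write $|y|_1=\sum_j|y_j|$ and $\hat y=y/|y|_1$.
Let $\nu$ be the standard measure of $(f_0,\dots,f_N)$.
For a finitely supported non-negative sequence $m=(m_i)_{i\in\mathbb Z}$, put
\begin{align*}
y^i=(m_i,m_{i-1},\dots,m_{i-N}),\qquad\nu_m=\sum_{i:\,y^i\ne0}|y^i|_1\,\delta_{\hat y^i}.
\end{align*}
The measures $\nu_m$ form a convex cone.
Indeed, $c\nu_m=\nu_{cm}$, and concatenating two sequences with $N$ zeros between them adds their measures.
We claim that $\nu$ belongs to the weak closure of this cone.

Otherwise, the Hahn--Banach theorem gives a continuous homogeneous function $\psi$ with $\int\psi\dd\nu<0$ and $\int\psi\dd\nu_m\ge0$ for all $m$.
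After reversing the index, the latter condition reads
\begin{align}\label{eq:positive}
\sum_{i\in\mathbb Z}\psi(b_i,\dots,b_{i+N})\ge0
\end{align}
for every finitely supported non-negative sequence $b$.
For $y\in[0,\infty)^N$, define
\begin{align*}
\Lambda(y)=\inf\sum_{i\le0}\psi(b_i,\dots,b_{i+N}),
\end{align*}
where the infimum is over such sequences with $(b_1,\dots,b_N)=y$ and $b_i=0$ for $i>N$.
Let $C$ be the maximum of $|\psi|$ on the simplex.
Choosing $b_i=0$ for $i\le0$ gives $\Lambda(y)\le NC|y|_1$.
The terms of \eqref{eq:positive} with $i\ge1$ have sum at most $NC|y|_1$, so $\Lambda(y)\ge-NC|y|_1$.
The function $\Lambda$ is homogeneous, and it is Borel as an infimum of continuous functions.
Restricting the infimum to $b_0=y_0$ yields
\begin{align*}
\Lambda(y_1,\dots,y_N)\le\Lambda(y_0,\dots,y_{N-1})+\psi(y_0,\dots,y_N).
\end{align*}
Substitute $y_j=f_j(x)$ and integrate.
The two integrals of $\Lambda$ are finite, and they are equal by assumption.
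Hence $\int\psi\dd\nu\ge0$, a contradiction.
This proves the claim.

The total masses of $\nu$ and $\nu_m$ are $N+1$ and $(N+1)\sum_im_i$.
Thus, we may choose $\nu_m$ arbitrarily close to $\nu$ with $\sum_im_i=1$.
After a shift and a small perturbation, we may also assume that $m_i>0$ exactly for $1\le i\le\ell-N$, for some $\ell$.
Then $y^i\ne0$ exactly for $1\le i\le\ell$.

\paragraph{Representation by boxes.}
Approximate $f_0,\dots,f_N$ in $L^1$, with error less than $\eps/4$, by probability densities $\bar f_0,\dots,\bar f_N$ that are constant on each of finitely many grid cubes $Q_\alpha$ and vanish elsewhere.
Put $z^\alpha=(\int_{Q_\alpha}\bar f_j\dd x)_{j=0}^N$, and discard the cubes with $z^\alpha=0$.
The standard measure of $(\bar f_j)$ is $\sum_\alpha|z^\alpha|_1\delta_{\hat z^\alpha}$, and it too can be made arbitrarily close to $\nu$.
For measures of fixed mass on the compact simplex, the $L^1$-Wasserstein distance metrizes weak convergence.
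Hence we can arrange that there are numbers $\pi_{i\alpha}\ge0$ with
\begin{align*}
\sum_\alpha\pi_{i\alpha}=|y^i|_1,\qquad\sum_i\pi_{i\alpha}=|z^\alpha|_1,\qquad\sum_{i,\alpha}\pi_{i\alpha}|\hat y^i-\hat z^\alpha|_1<\frac\eps4.
\end{align*}
For each map $\omega$ from $\{1,\dots,\ell\}$ to the set of indices $\alpha$, put $w_\omega=\prod_{i=1}^\ell(\pi_{i\omega(i)}/|y^i|_1)$.
Then,
\begin{align*}
\sum_\omega w_\omega=1,\qquad\sum_{\omega:\,\omega(i)=\alpha}w_\omega|y^i|_1=\pi_{i\alpha}.
\end{align*}
Discard the maps with $w_\omega=0$.
Slice each $Q_\alpha$ into boxes $C_{\omega,i}$, one for each pair with $\omega(i)=\alpha$, occupying the fractions $w_\omega|y^i|_1/|z^\alpha|_1$ of its volume.
These fractions sum to one.
Let $u_C$ denote the uniform density on $C$, and put
\begin{align*}
\rho_j=\sum_{\omega,i}w_\omega m_{i-j}\,u_{C_{\omega,i}},\qquad j=0,\dots,N.
\end{align*}
On $C_{\omega,i}\subset Q_\alpha$, the vectors $(\rho_j)_j$ and $(\bar f_j)_j$ are constant almost everywhere, with integrals $w_\omega|y^i|_1\hat y^i$ and $w_\omega|y^i|_1\hat z^\alpha$.
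Therefore,
\begin{align*}
\sum_{j=0}^N\|\rho_j-\bar f_j\|_1=\sum_{i,\alpha}\pi_{i\alpha}|\hat y^i-\hat z^\alpha|_1<\frac\eps4.
\end{align*}

List the boxes as $C_1,\dots,C_L$, one $\omega$ after another and in increasing order of $i$ for each $\omega$.
List the numbers $w_\omega m_i$ in the same order as $\lambda_1,\dots,\lambda_L$, and put $\lambda_i=0$ for all other integers $i$.
Each block ends with $N$ zeros, so
\begin{align*}
\rho_j=\sum_{i=1}^L\lambda_{i-j}u_{C_i},\qquad\|\rho_j-f_j\|_1<\frac\eps2,\qquad j=0,\dots,N.
\end{align*}
Shrink the boxes slightly, so that they are closed and pairwise disjoint and this inequality still holds.

\paragraph{The diffeomorphism.}
Let $B_i=[(i-1)/N,i/N]\times[0,1]^{d-1}$ and $F=\sum_i\lambda_iu_{B_i}$.
For $j=0,\dots,N$ and $0\le\tau\le1/N$,
\begin{align*}
F_{j/N}=\sum_{i=1}^L\lambda_{i-j}u_{B_i},\qquad\|F_\tau-F\|_1=N\tau\sum_{i\in\mathbb Z}|\lambda_i-\lambda_{i-1}|.
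\end{align*}
The second identity gives \eqref{eq:between}.
Choose closed boxes $B_i'$ in the interiors of the $B_i$ with $\|u_{B_i}-u_{B_i'}\|_1<\eps/2$.
If a diffeomorphism $\Psi$ of $\R^d$ maps each $B_i'$ affinely onto $C_i$, then $\|\Psi_\#F_{j/N}-\rho_j\|_1<\eps/2$, which gives \eqref{eq:grid}.

It remains to construct $\Psi$.
After a common translation of the $B_i'$, all $2L$ boxes are disjoint.
Since $d\ge2$, we can join the center of $B_i'$ to the center of $C_i$ by a smooth path avoiding the other $2L-2$ centers.
Each box is mapped affinely onto a concentric cube, of any sufficiently small side length, by the time-one map of a contracting diagonal linear vector field cut off outside a small neighborhood of the box.
Fix a common side length so small that a cube moving along any of the paths misses the cubes at the other centers.
First, contract the boxes $B_i'$.
Next, translate the resulting cubes along their paths one at a time, by compactly supported time-dependent vector fields that are spatially constant on the moving cube and vanish on the others.
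Finally, apply the inverses of the contractions of the $C_i$.
The composition of these maps is the required diffeomorphism.\qed

\end{document}
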